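# An Exact Theory of Emergence for In-Context Learning of Composed Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn and Goyal explained in-context learning by the compositional structure of pretraining text, for a predictor with unlimited data. Their theory does not say when the ability appears as the corpus grows, or whether it appears suddenly. We answer both questions for a fragment of their grammar in which each document lists input–output pairs of an unnamed composition of random permutations. We take the limit of many objects, with slowly growing documents and prompts. The number of functions is at least roughly the number of objects and at most polynomial in it, and a positive fraction of documents use a single function. The Bayes-optimal next-token predictor then solves an $L$-step task from the grammar with limiting accuracy $\zeta^L$, where $\zeta$ maximizes an explicit function of one variable. When composition depth is geometric, this learning curve is discontinuous if and only if the mean depth exceeds $1+e^{3/2}/2\approx3.24$. The jump occurs at the same corpus size for all tasks, including combinations never seen in pretraining, and it appears in cross-entropy as well as accuracy. As depth grows, learning becomes all-or-nothing at one training example per fact.

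---

Some abilities of language models appear abruptly with scale (Wei et al., 2022). It is disputed whether this reflects learning itself or the choice of metric (Schaeffer et al., 2023). Hahn and Goyal (2023) proposed that in-context learning (ICL) comes from compositional structure in text. They bounded the ICL error of a predictor that knows the distribution generated by a compositional grammar. In their experiments, tasks emerged suddenly, and models combined functions that had never occurred together.

Neither observation can be expressed by a theory whose predictor already knows the distribution. Hahn and Goyal left finite pretraining data as an open problem. The difficulty is that the learner must discover the building blocks from their compositions. The text names no functions and shows no intermediate values, so it does not even say which facts a given example depends on.

We solve this problem asymptotically for the loop-and-compose fragment of their grammar, under the assumptions of Section 1.1. Our contributions are

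1. the exact ICL accuracy and cross-entropy of the optimal next-token predictor as a function of corpus size, away from its jump points (Theorem 1);
2. a necessary and sufficient condition on the grammar for ICL to emerge discontinuously (Theorem 2).

| Mean depth in pretraining | $\alpha=0.5$ | $\alpha=0.9$ | $\alpha=1.1$ | $\alpha=1.5$ | Emergence |
|---|---|---|---|---|---|
| 1 | 0.39 | 0.59 | 0.67 | 0.78 | continuous |
| 2 | 0.29 | 0.60 | 0.76 | 0.93 | continuous |
| 10 | 0.05 | 0.10 | > 0.9999 | > 0.9999 | jump at $\alpha\approx1.006$ |

*Table 1: Numerical values of $\zeta$ for geometric depth, with $\alpha$ training examples per fact. The limiting accuracy on an $L$-step task is $\zeta^L$.*

## 1 An Exact Learning Curve for Finite Corpora

### 1.1 Setup

**World Model.** The universe $\Omega$ has $q$ objects. The world $W=(f_1,\dots,f_K)$ consists of independent uniformly random permutations of $\Omega$. An *entry*, or fact, is a pair $(i,x)$ with value $f_i(x)$. There are $n=Kq$ entries. We call the indices $i$ *letters*. A *word* $w=i_1\dots i_\ell$ denotes the task $f_w=f_{i_\ell}\circ\dots\circ f_{i_1}$.

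**Document Generation.** Fix a distribution $\lambda$ on depths $\ell\ge1$, and put $\Lambda(z)=\sum_\ell\lambda_\ell z^\ell$. To generate a document, draw a depth $\ell\sim\lambda$, a uniform word $w$ of length $\ell$, and $k$ independent uniform inputs $x_j\in\Omega$. The document is

$$x_1\,f_w(x_1)\;\#\;x_2\,f_w(x_2)\;\#\;\dots\;\#\;x_k\,f_w(x_k).$$

Each pair is an *example*. Neither $w$ nor its length is shown.

In Hahn and Goyal's script language, this is a loop around nested "for some" statements. These are the two constructs that their ablations found necessary for ICL. A grammar that nests one more statement with probability $p$ has geometric depth, $\lambda_\ell=(1-p)p^{\ell-1}$.

**The Predictor.** The corpus consists of $N$ documents, independent given $W$. Let $M$ be the conditional distribution of the next token of a new document, given the corpus and the preceding tokens. Averaged over worlds, $M$ has the smallest held-out cross-entropy of any learning procedure.

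**Assumptions.** Logarithms are natural. We let $q\to\infty$ and assume:

- **(A1)** $q^{1-o(1)}\le K\le q^{O(1)}$.
- **(A2)** $\log^2q\le k\le q^{o(1)}$.
- **(A3)** $\lambda$ is fixed, has an exponentially decaying tail, and satisfies $\lambda_1>0$.
- **(A4)** The number of examples per fact converges: $kN/n\to\alpha\in(0,\infty)$.

### 1.2 Learning Curve

Define

$$G(z)=z+(1-z)\log(1-z),\qquad \zeta(\alpha)=\operatorname*{arg\,max}_{0\le z\le1}\ \big[\alpha\Lambda(z)-G(z)\big].\tag{1}$$

Call $\alpha$ *regular* if the maximizer is unique. All but countably many $\alpha$ are regular (Theorem 2).

**Theorem 1 (Learning Curve).** *Assume (A1)–(A4) with $\alpha$ regular. Fix $L$ with $\lambda_L>0$. Let $w$ be any word of $L$ distinct letters, chosen independently of the world and corpus. Consider the prompt*

$$\Pi=x_1\,f_w(x_1)\;\#\;\dots\;\#\;x_m\,f_w(x_m)\;\#\;x$$

*with independent uniform inputs, where $m\to\infty$ and $m\le k/2$. Then, on average over the world, corpus and inputs,*

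$$\Pr\Big[\operatorname*{arg\,max}_yM(y\mid\Pi)=f_w(x)\Big]\to\zeta(\alpha)^L,\qquad \frac{\mathbb E\big[-\log M(f_w(x)\mid\Pi)\big]}{\log q}\to1-\zeta(\alpha)^L .$$

*No predictor improves on either limit, even if it is told $w$ and the word of every pretraining document.*

The proof is in Appendices A–D.

**Remarks.** The prompt length may grow arbitrarily slowly. Knowing the world exactly corresponds to $\alpha\to\infty$, where $\zeta\to1$.

The theorem covers recombination. If $K\ge q$, the expected number of documents containing two given letters is $O(N/K^2)=o(1)$. With high probability, no two of the functions in $w$ have then ever occurred together.

**Proof Intuition.** An example is one equation in the entries along its path. Join each example to those entries in a bipartite graph. If the equations behaved like generic linear equations, the corpus would supply $\log q$ nats per edge of a maximum matching. It would determine precisely those entries that every maximum matching covers. Equation (1) describes the fraction of such entries.

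Here the equations are nonlinear and the graph depends on the unknowns. We compare the true world with a second world drawn from the posterior. An entry of the second world is cheap to encode if the worlds agree on many possible examples through it. If they agree on few, the actual training inputs through it are cheap to encode. Balancing these two codes gives the matching number.

This determines entropies only up to $o(\log q)$ per entry, which is too coarse to determine accuracy. A further argument shows that the two worlds also agree on the hidden intermediate objects.

### 1.3 When Emergence Is Abrupt

**Theorem 2 (Abrupt Emergence).** *Let $\lambda$ satisfy (A3).*

*(a) The function $\zeta$ is nondecreasing, and the nonregular $\alpha$ are exactly its jumps. It has no jump if and only if*

$$\psi(z)=\frac{-\log(1-z)}{\Lambda'(z)}$$

*is strictly increasing on $(0,1)$.*

*(b) For geometric depth, $\zeta$ has a jump if and only if the mean depth exceeds $1+\tfrac12e^{3/2}$.*

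*(c) Along any sequence of such distributions whose depth tends to infinity in probability, the maximizers in (1) tend to $0$ for $\alpha<1$ and to $1$ for $\alpha>1$.*

*(d) For every $\lambda$, $\int_0^\infty\big(1-\Lambda(\zeta(\alpha))\big)\,d\alpha=1$.*

The proof is in Appendix E.

By Theorem 1, a jump in $\zeta$ is a simultaneous jump for tasks of all depths in the grammar. It is also a jump in normalized cross-entropy, so it is not produced by a discontinuous metric. Raising a smooth success rate to the power $L$ makes a curve steeper, but leaves it continuous. Discontinuity is controlled by the depth of the *pretraining* documents.

The integrand in (d) is the limiting normalized held-out loss on answers. Every grammar therefore has the same area under its loss curve. Deep composition delays learning and then completes it almost at once. At mean depth 10, accuracy on two-step tasks jumps from about 1.4% to more than 99.9%.

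### 1.4 Comparison to Liao et al. (2024)

The closest earlier account is that of Liao, Chang and Hong (2024), developed further by Nayak and Varshney (2024). They start from a random graph of skills and texts and postulate a learning rule. In the basic rule, a skill is acquired when it is the only unknown skill in some text. They obtain thresholds by the density evolution method of coding theory.

For our degree distributions, that rule stops at the *smallest* solution of

$$z=1-e^{-\alpha\Lambda'(z)} .$$

The solutions are the stationary points of (1). Theorem 1 shows that optimal next-token prediction selects the *global maximizer*. The difference can be large. At mean depth 10, the smallest solution stays below $0.46$ until $\alpha\approx2.12$, whereas $\zeta$ exceeds $0.9999$ from $\alpha\approx1.006$ on.

Our learner receives only tokens, and our converse applies to every learning rule. The discontinuity is therefore a property of the information in the corpus.

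## 2 Discussion and Related Work

**Finite-Data Theories of ICL.** Wies et al. (2023) give PAC guarantees for mixtures of tasks. Abedsoltan et al. (2025) prove generalization to unseen compositions when intermediate steps are shown. Lu et al. (2024) obtain exact learning curves for regression by linear attention. Cagnetta and Christensen (2026) derive the large-corpus Bayesian rate in a topic model. Our result concerns hidden compositions, in the regime where the corpus is only just large enough to determine them.

**Theories of Emergence.** Arora and Goyal (2023) deduce competence on tuples of skills from an assumed scaling law. Lubana et al. (2024) model emergence as percolation. Lavie et al. (2026) use statistical physics to find a first-order transition in the formation of a copy head. Discontinuous Bayes-optimal learning curves are known for generalized linear models (Barbier et al., 2019). Theorem 2 ties such a discontinuity to a property of the grammar, independently of architecture.

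**Random Equations and Sources of the Method.** The variational problem (1) is familiar from random linear equations and cuckoo hashing (Dietzfelbinger et al., 2010; Ayre et al., 2020). We use the matching formula of Bordenave, Lelarge and Salez (2013). What is new is that it governs exact prediction for compositions of permutations with a hidden incidence graph.

Recovering a learning curve by differentiating an entropy follows the area theorem of coding theory (Méasson et al., 2008). Exchanging the truth with a posterior sample is the standard Nishimori symmetry. Encoding an object from a small sample of it is inspired by hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015).

**Limitations and Future Work.** We treat chains of permutations. Hahn and Goyal also allow noninvertible functions, conditionals and nested loops. The proof needs many functions (A1), growing documents (A2), and some single-function documents (A3). We do not know how far these conditions can be relaxed.

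The result is information-theoretic and gives no efficient algorithm. It concerns corpus size rather than training time. Hahn and Goyal's experiments use very large $\alpha$, so our theorem does not explain the timing of the jumps in their training runs. Whether gradient descent can approach $\zeta$ where it exceeds the smallest fixed point is open.

## 3 Conclusion

For a grammar of composed random permutations, under (A1)–(A4), we have determined how much in-context learning a finite corpus supports. One number, $\zeta(\alpha)$, gives the optimal accuracy and cross-entropy at every depth in the grammar, including for unseen combinations. Whether it grows continuously or jumps is decided by the distribution of composition depth in pretraining.

## A Preparatory Lemmas

### A.1 Annotated Corpora

Appendices A and B study corpora whose words are revealed. Appendix C removes this help.

Fix a polynomial $P(z)=\sum_{\ell=1}^rp_\ell z^\ell$ with $p_\ell\ge0$ and $p_1>0$. An *annotated corpus* $\mathcal A$ of type $P$ has $N_\ell$ documents of depth $\ell$, where $kN_\ell/n\to p_\ell$, and $N_\ell=0$ if $p_\ell=0$. Its words are independent, uniform among words with distinct letters, and shown to the learner. Our statements hold for every such sequence of counts. They therefore also hold for random counts obeying a law of large numbers.

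By Chernoff bounds and (A1)–(A2), with probability $1-o(1)$ the words are *good*:

- **(W1)** Each letter occurs in $(\ell p_\ell+o(1))q/k$ documents of depth $\ell$, and hence in at most $q$ documents overall.
- **(W2)** Any two letters share at most $\Delta$ documents, where $1\le\Delta=q^{o(1)}$.

Define

$$\delta(P)=1-P(1)+\max_{0\le z\le1}\,[P(z)-G(z)].$$

This also makes sense for power series, and is continuous under uniform convergence. Call $P$ *regular* if the maximizer $\zeta_P$ is unique. By compactness, maximizers for nearby $P$ are then close to $\zeta_P$. Consequently, for a polynomial $Q$ and $\varepsilon\to0$ of either sign,

$$\delta(P+\varepsilon Q)=\delta(P)-\varepsilon\,[Q(1)-Q(\zeta_P)]+o(\varepsilon).\tag{2}$$

For any $P$, the function $P-\varepsilon z$ is regular for all but countably many $\varepsilon$. Indeed, two maximizers give two subgradients of the convex function $\varepsilon\mapsto\delta(P-\varepsilon z)$.

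### A.2 The Incidence Graph

Let $\Gamma=\Gamma(W)$ join each example to the entries used to evaluate it in $W$. Let $\nu$ be its matching number. For a set $U$ of entries, let $\partial U$ be the set of adjacent examples, and put $\operatorname{def}(U)=|U|-|\partial U|$. This function is supermodular. By Hall's theorem,

$$\operatorname{def}^*:=\max_U\operatorname{def}(U)=n-\nu .$$

Let $D$ be the set of entries covered by every maximum matching. A *core example* is one missed by some maximum matching. A *core entry* is one adjacent to a core example. Let $U_0$ be the set of non-core entries. We use these standard facts about transversal matroids and the Dulmage–Mendelsohn (1958) decomposition.

- **(M1)** A new example raises $\nu$ if and only if it uses an entry outside $D$. An example is non-core if and only if it raises $\nu$ when added last.
- **(M2)** The number $\nu$ is submodular in the set of examples. Thus adding examples can only enlarge $D$ and the core.
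- **(M3)** Given a maximum matching, the core examples are those reachable by alternating paths from unmatched examples. Every core entry lies in $D$ and in at least two core examples. The set $\partial U_0$ consists of the non-core examples, and $\operatorname{def}(U_0)=\operatorname{def}^*$.

We also use Theorem 3 of Bordenave, Lelarge and Salez (2013). Suppose finite bipartite graphs converge locally to the unimodular two-type Galton–Watson tree with degree generating functions $\varphi_a,\varphi_b$ of finite mean. Then the fraction of type-$a$ vertices missed by a maximum matching tends to

$$\max_{0\le z\le1}\left[\varphi_a\Big(1-\frac{\varphi_b'(z)}{\varphi_b'(1)}\Big)-\frac{\varphi_a'(1)}{\varphi_b'(1)}\Big(1-\varphi_b(z)-(1-z)\varphi_b'(z)\Big)\right].\tag{3}$$

**Lemma 3.** *We have $\mathbb E\operatorname{def}^*=(\delta(P)+o(1))n$. For fixed $R$, all but $o(n)$ vertices of $\Gamma$, in expectation, have a tree as their radius-$R$ ball. If $Z$ is any random vertex set with $\mathbb E|Z|=o(n)$, its radius-$R$ neighborhood has expected size $o(n)$.*

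*Proof.* Condition on $W$ and on good words, and explore from a uniform vertex. An example whose word contains $i$ passes through a given entry $(i,a)$ for exactly one value of its input. After boundedly many entries have been explored, the undiscovered inputs are independent, and each is uniform outside a bounded set.

By (W2), the probability that a newly found example contains another letter already seen, or that two of them share a second letter, is $O(k\Delta/q)=o(1)$. By (W1), the numbers of new examples of each depth $\ell$ at the next entry are therefore asymptotically independent Poisson variables with means $\ell p_\ell$. The local limit is the Galton–Watson tree with $\varphi_a(s)=e^{P'(1)(s-1)}$ for entries and $\varphi_b=P/P(1)$ for examples.

Apply (3) to disjoint unions of sufficiently many independent copies of $\Gamma$. This gives $\mathbb E\operatorname{def}^*/n\to\max\Phi$, where

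$$\Phi(z)=e^{-P'(z)}-P(1)+P(z)+(1-z)P'(z).$$

Put $\Psi=1-P(1)+P-G$ and $\chi(z)=1-z-e^{-P'(z)}$. Then $\Phi'=P''\chi$, and $\Psi'$ has the sign of $\chi$. Since $\chi(0)>0>\chi(1)$, both $\Phi$ and $\Psi$ attain their maxima at roots of $\chi$. They coincide at those roots, so $\max\Phi=\delta(P)$.

For the last claim, fix $A$. At most $A|Z|$ vertices lie within distance $R$ of $Z$ and have a radius-$2R$ ball of size at most $A$. By local convergence, the limiting fraction of vertices with a larger ball tends to zero as $A\to\infty$. ∎

**Lemma 4.** *Let $P$ be regular, and write $\zeta=\zeta_P$.*

*(a) If $p_L>0$, a fresh example of depth $L$ has all its entries in $D$ with probability at least $\zeta^L-o(1)$.*

*(b) If a random set $U$ satisfies $\mathbb E[\operatorname{def}^*-\operatorname{def}(U)]=o(n)$, then $\partial U$ contains $o(n)$ core examples in expectation.*

*Proof.* Fix $\ell$ with $p_\ell>0$. Start with the documents of other depths. Add depth-$\ell$ documents one example at a time, continuing beyond $N_\ell$. Let $D_j$ be $D$ after $j$ of these documents. Let $\beta_j$ and $\beta_j'$ be the probabilities that the first and the last example of document $j$ raise $\nu$.

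By (M2), both sequences are nonincreasing. The corresponding probability for any other example of document $j$ lies between $\beta_j'$ and $\beta_j$. The last input is independent of everything before it, and its path meets any given entry with probability at most $1/q$. Hence

$$\sum_j(\beta_j-\beta'_j)\le\frac1q\sum_j\mathbb E|D_j\setminus D_{j-1}|\le\frac nq=o(n/k).$$

Average over the $\lfloor\varepsilon n/k\rfloor$ documents before, and then after, position $N_\ell$. Lemma 3 gives

$$\beta_{N_\ell+1}\le\frac{\delta(P-\varepsilon z^\ell)-\delta(P)}{\varepsilon}+o(1),\qquad \beta'_{N_\ell}\ge\frac{\delta(P)-\delta(P+\varepsilon z^\ell)}{\varepsilon}-o(1).$$

By (2), both quotients tend to $1-\zeta^\ell$ as $\varepsilon\to0$. With (M1), the first inequality proves (a). The second, summed over depths, gives

$$\mathbb E|\partial U_0|\ge(P(1)-P(\zeta)-o(1))\,n.\tag{4}$$

For (b), let $V=U\cup U_0$. Supermodularity and (M3) give $\operatorname{def}(V)\ge\operatorname{def}(U)$. Delete each document independently with probability $\varepsilon$. This raises $\operatorname{def}(V)$ by $\varepsilon|\partial V|$ on average. Lemma 3 applied to the thinned corpus yields

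$$\delta((1-\varepsilon)P)\,n\ge\delta(P)\,n+\varepsilon\,\mathbb E|\partial V|-o(n).$$

By (2), $\mathbb E|\partial V|\le(P(1)-P(\zeta)+o(1))n$. The core examples in $\partial U$ are exactly $\partial V\setminus\partial U_0$, so (4) finishes the proof. ∎

### A.3 Sampling Letters

Let $I$ contain each letter with probability $\rho=1/\log q$, independently of everything else.

**Lemma 5.** *Consider a list of $A$ sets, each of at most $2r$ letters, such that each letter lies in at most $A'$ of them. If $A\ge A'\log^{2r+1}q$, then with probability $1-O(1/\log q)$ at least $\rho^{2r}A/2$ of the sets are contained in $I$.*

*Proof.* The count $Z$ has mean at least $\rho^{2r}A$. Each set meets at most $2rA'$ sets of the list, so $\operatorname{Var}Z\le2rA'\,\mathbb EZ$. Apply Chebyshev's inequality. ∎

## B Learning from an Annotated Corpus

Let $W'=(f'_i)$ be drawn from the posterior given $\mathcal A$, conditionally independently of $W$. Then $(W',\mathcal A)$ and $(W,\mathcal A)$ have the same law, so Appendix A also applies to $\Gamma(W')$.

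In the coding arguments we condition on good words. Other word lists contribute $o(n)$ to expected counts and $o(n\log q)$ to entropies. We repeatedly use that an entropy is at most the expected cost $-\log Q$ under any sub-probability assignment $Q$.

### B.1 Aligning the Two Worlds

A *slot* $s$ is a position in the word of a document. If that word is $u\,i\,v$ with the slot at letter $i$, set

$$\sigma_s=f'_u\circ f_u^{-1},\qquad\tau_s=(f'_v)^{-1}\circ f_v .$$

These maps do not involve letter $i$. The slot is *available* if all letters of $u$ and $v$ lie in $I$.

A *candidate* is a pair $(d,x)$, consisting of a document and a possible input, on which $W$ and $W'$ give the same output. Every actual example is a candidate. At each slot, a candidate uses an entry $e=(i,a)$ of $W$ and an entry $e'=(i,b)$ of $W'$. We call this a *link* $e\to e'$. Slot $s$ carries that link precisely when

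$$b=\sigma_s(a),\qquad f'_i(b)=\tau_s(f_i(a)).\tag{5}$$

Let $c(e')\le q$ be the number of links into $e'$. Let $\pi(e')$ be an entry of $W$ with the same letter that sends the most links to $e'$, with ties broken by a fixed rule.

A *fork from $e$* is a pair of links $e\to e'$ and $\tilde e\to e'$ with $\tilde e\ne e$. Let $B$ be the set of entries of $W$ with at least $q^{3/2}$ forks. A candidate is

- *faithful* if all its links have the form $\pi(e')\to e'$;
- *stray* if it has a link $e\to e'$ with $e\notin B$ and $e\ne\pi(e')$.

**Lemma 6.** *We have $\mathbb E|B|=o(n)$, and there are at most $2nq^{3/4}$ stray candidates.*

*Proof.* A fork from $(i,a)$ is determined by its two slots $s,s'$. By (5), it satisfies

$$\tilde a=\sigma_{s'}^{-1}\sigma_s(a),\qquad f_i(a)=\tau_s^{-1}\tau_{s'}f_i(\tilde a).\tag{6}$$

Thus a fork predicts one value of $W$ from another. We use this to compress $W$.

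Fix an order on $\Omega$. For this order or its reverse, at least half the entries of $B$ have $\tilde a$ before $a$ in at least half their forks. Send one bit to select that order. Send $f_i$ and $f'_i$ for $i\in I$, at cost $\log q$ per value. The values of $W'$ cost $n$ in expectation.

Send each remaining $f_i$ in the selected order. When $f_i(a)$ is due, consider every ordered pair of available slots of letter $i$ whose $\tilde a$ precedes $a$. Each such pair votes for the value in (6). Assign each value the probability

$$\frac1{2q}+\frac{\text{its number of votes}}{2q^2}.$$

These sum to at most one, and every entry costs at most $\log 2q$.

For the selected entries of $B$, apply Lemma 5 to the forks with $\tilde a$ before $a$. Here $A\ge q^{3/2}/2$, and $A'=2\Delta q$ by (W2). With probability $1-o(1)$, we have $i\notin I$ and the true value receives at least $q^{3/2-o(1)}$ votes. It then costs at most $(\frac12+o(1))\log q$. Therefore

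$$n\log q-n\le K\log q!=H(W)\le n\log q+O(n)-\big(\tfrac14-o(1)\big)\,\mathbb E|B|\log q .$$

This proves the first claim.

Let $c^*(e')$ count the links $e\to e'$ with $e\notin B$ and $e\neq\pi(e')$. Such an $e$ sends at most half the links into $e'$. Each of these links therefore begins at least $c(e')/2\ge c^*(e')/2$ forks. Hence $\sum_{e'}c^*(e')^2\le2nq^{3/2}$. By Cauchy–Schwarz, $\sum_{e'}c^*(e')\le2nq^{3/4}$. ∎

### B.2 Entropy Equals Matching Deficiency

**Lemma 7.** *We have $H(W\mid\mathcal A)=(\delta(P)+o(1))\,n\log q$. If $P$ is regular, then $\Gamma(W')$ has $o(n)$ unfaithful core examples in expectation.*

*Proof.* Let $X$ and $Y$ be the lists of inputs and outputs.

**Lower bound.** Given $X$, encode $Y$ by sending the set of core entries of $\Gamma(W)$, their values, and the outputs of the non-core examples. The decoder follows each path through the core entries and reads a transmitted output whenever it gets stuck.

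By (M3), the number of values sent is $n-|U_0|+|\partial U_0|=\nu$. So $H(Y\mid X)\le n\log2+\mathbb E\nu\,\log q$, and

$$H(W\mid\mathcal A)=H(W)-H(Y\mid X)\ge\mathbb E\operatorname{def}^*\cdot\log q-2n.\tag{7}$$

**An identity.** The pair $(W,X)$ determines $Y$, and $W'$ is a conditionally independent copy of $W$. Hence $H(W\mid\mathcal A)=H(W'\mid W,X)$. Since $X$ is independent of $W$, the chain rule gives

$$H(W\mid\mathcal A)=H(W'\mid W)+H(X\mid W,W')-H(X).\tag{8}$$

Define the *level* of an entry of $W'$ by

$$h(e')=1-\frac{\log\max\{c(e'),1\}}{\log q}\in[0,1].$$

For an example $t$, let $h(t)$ be the largest level on its path in $W'$.

**Encoding $W'$ given $W$.** Send $f'_i$ for $i\in I$, at expected cost $n$. For each other entry $e'=(i,b)$, let each available slot $s$ of letter $i$ vote for $\tau_sf_i\sigma_s^{-1}(b)$. Assign each value the probability $(1+\text{its votes})/(2q)$.

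By (5), the correct votes are the available links into $e'$. If $c(e')\ge\Delta\log^{2r+1}q$, Lemma 5 bounds the expected cost by $(h(e')+o(1))\log q$. Otherwise $h(e')=1-o(1)$, and the same bound is trivial. Thus

$$H(W'\mid W)\le\Big(\mathbb E\sum_{e'}h(e')+o(n)\Big)\log q.\tag{9}$$

**Encoding $X$ given $W,W'$.** Give each candidate the weight

$$\omega(d,x)=\sum_{e'\text{ on its }W'\text{-path}}\frac1{c(e')}\;+\;q^{-3/4}\,\mathbf 1[(d,x)\text{ is stray}].$$

The first terms sum to at most $n$ over all candidates. The second terms sum to at most $2n$, by Lemma 6.

Encode each input of document $d$ with probabilities $\omega(d,x)/Z_d$, where $Z_d=\sum_x\omega(d,x)$. There are $\Theta(n/k)$ documents and $\sum_dZ_d\le3n$. By Jensen's inequality,

$$k\sum_d\log Z_d\le O(n\log k)=o(n\log q).$$

An example $t$ has $-\log\omega\le(1-h(t))\log q$. If it is stray, it also has $-\log\omega\le\frac34\log q$. Set $S=\sum_{t\text{ stray}}(\frac14-h(t))_+$, where the sum runs over actual examples. Then

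$$H(X\mid W,W')-H(X)\le-\Big(\mathbb E\sum_th(t)+\mathbb ES-o(n)\Big)\log q.\tag{10}$$

**Combining the bounds.** Put $U_u=\{e':h(e')>u\}$ for $0<u<1$. In $\Gamma(W')$,

$$\sum_{e'}h(e')-\sum_th(t)=\int_0^1\operatorname{def}(U_u)\,du .$$

So (7)–(10) give

$$\mathbb E\operatorname{def}^*-o(n)\le\frac{H(W\mid\mathcal A)}{\log q}\le\mathbb E\int_0^1\operatorname{def}(U_u)\,du-\mathbb ES+o(n).$$

The integrand is at most $\operatorname{def}^*$, and $S\ge0$. With Lemma 3, this proves the entropy formula. It also shows that $\mathbb ES=o(n)$, and that some $u\in(0,\frac18)$, depending on $q$, has $\mathbb E[\operatorname{def}^*-\operatorname{def}(U_u)]=o(n)$.

Now let $P$ be regular. All counts below are in expectation. By Lemma 4(b), all but $o(n)$ core examples have $h(t)\le\frac18$. At most $8S$ of these are stray. By Lemma 6, and Lemma 3 applied to $\Gamma(W)$, only $o(n)$ examples have a $W$-path meeting $B$. An example that is not stray and avoids $B$ is faithful. ∎

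### B.3 Exact Prediction

**Lemma 8.** *Let $P$ be regular and $p_L>0$. For an independent uniform word $w$ of $L$ distinct letters and a uniform input $x$,*

$$\Pr[f'_w(x)=f_w(x)]\ge\zeta_P^L-o(1).$$

*Proof.* Work in $\Gamma=\Gamma(W')$. Call an entry *correct* if it has the same value in $W$ and $W'$. Call an example of depth one a *pin*.

Choose $0<\varepsilon<p_1/2$ with $P-2\varepsilon z$ regular, and put $J=\lfloor\varepsilon n/k\rfloor$. Let $\Gamma_j$ keep the first $j$ documents of depth one and all deeper documents. Write $D_j$ for its set $D$, and put $\Gamma^-=\Gamma_{N_1-J}$.

**Step 1: all but $o(n)$ core entries of $\Gamma^-$ are correct, in expectation.** Let $e'=(i,b)$ and $\pi(e')=(i,a)$. Say that the *input end* of $e'$ is aligned if $a=b$. Say that its *output end* is aligned if $f_i(a)=f'_i(b)$. If both ends are aligned, $e'$ is correct.

In a faithful example, the first input end and the last output end are aligned. We call these its *outer ends*. The output end of any other entry is aligned if and only if the input end of the next entry is. In particular, a faithful pin aligns both ends of its entry.

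From each end of each core entry of $\Gamma^-$, run the following walk, with choices depending only on $\Gamma^-$.

1. Choose a core example through the current entry, different from the one just used. It exists by (M3).
2. If the current end is an outer end of that example, stop with success.
3. Otherwise move to the facing end of the adjacent entry in that example, and repeat.

Also stop once $T$ entries have been visited.

Suppose the radius-$2T$ ball of the starting entry in $\Gamma$ is a tree with no unfaithful core example. By Lemmas 3 and 7, this excludes $o(n)$ starting entries. The visited entries are then distinct. The examples used are core in $\Gamma$ by (M2), hence faithful, so alignment propagates along the walk.

The starting end is therefore aligned if the walk succeeds. It is also aligned if a visited entry has a pin. Indeed, such a pin, if added after $\Gamma^-$, is core by (M1)–(M3), and hence faithful.

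The last $J$ depth-one documents are independent of $\Gamma^-$. They miss $T$ given distinct entries with probability

$$\big(1-(1-o(1))kT/n\big)^J=e^{-\varepsilon T}+o(1).$$

So at most $2ne^{-\varepsilon T}+o(n)$ core entries of $\Gamma^-$ are incorrect in expectation. Let $T\to\infty$.

**Step 2: for some $j$, most of $D_j$ is close to the core.** Fix $T$, and fix a maximum matching of $\Gamma_j$. For a non-core entry $e\in D_j$, start at $e$ and repeatedly move from an entry to any non-core entry of its matched example. Let $R(e)$ be the set of reachable entries, including $e$.

Adding a pin at $e$ does not raise $\nu$. So all these entries are matched, since otherwise there would be an augmenting path. By (M3), the pin makes all of $R(e)$ core.

Let $A_j$ be the set of non-core $e\in D_j$ with $|R(e)|>T$. For each $e\in A_j$, select $T$ elements of $R(e)$ within distance $2T$ of $e$. Two selections are disjoint unless their roots are within distance $4T$.

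By a Chernoff bound, with probability $1-o(1)$ all degrees are at most $\log^2q$. Balls of radius $4T$ then have size $q^{o(1)}$. A given pin of the next document thus lies within distance $4T$ of another pin of that document with probability at most $kq^{o(1)-1}+o(1)=o(1)$.

The next document therefore adds at least $kT(\mathbb E|A_j|/n-o(1))$ core entries in expectation. Sum over $N_1-2J\le j<N_1-J$. The core has at most $n$ entries, so some $j$ in this range satisfies

$$\mathbb E|A_j|\le\frac{n}{\varepsilon T}+o(n).\tag{11}$$

**Step 3: propagating correctness.** The two worlds agree on every actual example, and all functions are bijections. Hence, if all entries but one on an example's path are correct, so is the remaining one.

Take $j$ from (11) and $e\in D_j\setminus A_j$. Suppose the radius-$(2T+2)$ ball of $e$ in $\Gamma$ is a tree with no incorrect core entry of $\Gamma^-$. By Step 1 and Lemma 3, this excludes $o(n)$ entries.

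The core of $\Gamma_j$ lies in that of $\Gamma^-$, so $e$ is correct if it is core. Otherwise process $R(e)$ from the farthest entry inward. For each entry, the other entries of its matched example are core or already processed. So each is correct, including $e$. Thus $D_j$ contains at most $n/(\varepsilon T)+o(n)$ incorrect entries in expectation.

By Lemma 4(a) for $\Gamma_{N_1-2J}$ and (M2), the $W'$-path of $(w,x)$ lies in $D_j$ with probability at least $\zeta_{P-2\varepsilon z}^L-o(1)$. Given both worlds and the corpus, each entry of this path is uniform on the $n$ entries. Therefore

$$\Pr[f'_w(x)=f_w(x)]\ge\zeta_{P-2\varepsilon z}^L-\frac L{\varepsilon T}-o(1).$$

Let $T\to\infty$ and then $\varepsilon\to0$. ∎

## C Recovering the Words

We return to the unannotated corpus of Section 1.1.

**Lemma 9.** *Fix $r$. There is a procedure with the following guarantee. Given the corpus and a prompt with $m\to\infty$ demonstrations of a word $w$ of length at most $r$, it outputs $w$ and the word of every document of depth at most $r$, and flags all other documents. With probability $1-o(1)$ the output is correct up to one common renaming of the letters.*

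*Proof.* **Distinct words rarely agree.** Put $R=\lceil\log^2q\rceil$. By (A3), with high probability every document has depth at most $R$. We claim that, with high probability,

$$|\{x:f_u(x)=f_v(x)\}|\le\sqrt q\quad\text{for all distinct words }u,v\text{ of length at most }R.\tag{12}$$

Fix $u\ne v$. As in Broder and Shamir (1987), expose both paths step by step, starting from each of $s=\lceil\log^4q\rceil$ independent uniform inputs. The two paths from an input end at different objects unless that input, or a newly exposed value, is an object seen before. Given the past, this has probability $O(sR^2/q)\le q^{-3/4}$.

The $s$th moment of the agreement fraction is therefore at most $q^{-3s/4}$. By Markov's inequality, (12) fails for this pair with probability at most $q^{-s/4}$. There are only $\exp(O(\log^3q))$ pairs, which proves the claim.

**Uniform concentration.** Split the corpus into two halves. Put $\gamma=\alpha\lambda_1/4$ and $s_0=\lfloor\gamma q/k\rfloor$. By Chernoff bounds, with high probability each single letter is the word of at least $s_0$ documents in each half, and each longer word is the word of $o(s_0)$ documents. Condition on a world and words with all these properties.

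There are $\exp(O(q\log q/k))\le\exp(O(q/\log q))$ ways to choose boundedly many sets of at most $2s_0$ documents. Each choice involves $O(q)$ independent inputs. Consider a statistic of these inputs that changes by $O(1)$ when one input changes. By McDiarmid's inequality, with high probability it is within $q/\log^{1/3}q$ of its mean, simultaneously for all choices. We use this for two statistics.

**Finding tables.** For a set $\mathcal S$ of documents, let $\operatorname{conf}(\mathcal S)$ count the inputs that receive two different outputs in $\mathcal S$. Let $\operatorname{mix}(\mathcal S)$ count the pairs of its examples that have different words.

Suppose $|\mathcal S|\le2s_0$. By (12), such a pair has a common input, used by no other example of $\mathcal S$, and different outputs with probability at least $\kappa/q$, where $\kappa=e^{-2\gamma}/2$. Hence, uniformly in $\mathcal S$,

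$$\operatorname{conf}(\mathcal S)\ge\kappa\operatorname{mix}(\mathcal S)/q-o(q).\tag{13}$$

A *table* is a set of $s_0$ documents from one half with no conflicts. It defines a partial function. Every letter has a table in each half. By (13), in every table a $1-o(1)$ fraction of the documents share one word, and this word must be a single letter.

The union of two tables for the same letter has $o(q)$ conflicts. For different letters, (13) gives at least $\kappa\gamma^2q/2$ conflicts. The learner can therefore group all tables by letter. It selects one table per letter in each half, using only that half, and then matches the letters of the two halves.

**Labeling documents.** For a word $v$ of length at most $r$, let $\phi_v$ be the composition of the selected tables of one half. Each table has $o(q)$ wrong values. So outside $o(q)$ inputs, $\phi_v$ is either undefined or equal to $f_v$.

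Moreover, $\phi_v=f_v$ on at least $\theta q$ inputs, for a constant $\theta>0$. To see this, take for each position of $v$ any set of between $s_0/2$ and $s_0$ documents whose word is that letter. Assign to the positions disjoint blocks of $\lfloor ks_0/(2r)\rfloor$ examples from their sets. The entries of a given path are covered by their blocks independently, each with probability bounded away from zero. The number of fully covered paths thus has mean $\Omega(q)$. Changing one input changes it by at most $r$, so uniform concentration applies.

Label a document of the other half by $v$ if $\phi_v$ reproduces at least $\theta k/2$ of its examples. The success probability per example is at least $\theta$ for the true word. By (12), it is $o(1)$ for any other word. Each test errs with probability $e^{-\Omega(k)}$, and there are $q^{O(1)}$ tests. Since $k\ge\log^2q$, all of them are correct with high probability.

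**Labeling the prompt.** Remove the documents with wrong words from the tables. Now $\phi_v$ is a restriction of $f_v$ to at least $\theta q$ inputs. Choose a word that reproduces at least $\theta m/2$ demonstrations. The true word passes with probability $1-e^{-\Omega(m)}$. By (12), some other word passes with probability at most $q^{O(1)}2^mq^{-\theta m/4}=o(1)$. ∎

## D Proof of Theorem 1

Write $\zeta=\zeta(\alpha)$. The model is invariant under renaming letters, so we may take $w$ uniform among the words of $L$ distinct letters.

**A predictor attaining the curve.** Take $P=\alpha\sum_{\ell\le r}\lambda_\ell z^\ell-\varepsilon z$, with $0<\varepsilon<\alpha\lambda_1$ chosen so that $P$ is regular. Use Lemma 9 to annotate the corpus and identify $w$. Discard the documents that have depth above $r$ or a repeated letter, and the first $\lfloor\varepsilon n/k\rfloor$ documents of depth one. What remains is an annotated corpus of type $P$.

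Draw $W'$ from the posterior for this corpus and guess $f'_w(x)$. Renaming the letters does not affect the law of this guess. By Lemma 8, it is correct with probability at least $\zeta_P^L-o(1)$, for every $L\le r$ with $\lambda_L>0$. As $r\to\infty$ and $\varepsilon\to0$, we have $\zeta_P\to\zeta$.

To obtain a distribution, put mass $\frac12$ on the guess and spread the rest uniformly. The loss is at most $\log2$ when the guess is right, and at most $\log2q$ always.

When the test word is drawn from the grammar, $M$ is optimal for both accuracy and cross-entropy. For such a word it therefore satisfies

$$\text{accuracy}\ge\Lambda(\zeta)-o(1),\qquad\text{cross-entropy}\le(1-\Lambda(\zeta)+o(1))\log q.\tag{14}$$

**No predictor does better.** Let $\mathcal A$ now be the whole corpus with all words revealed. Deleting an example changes the conditional entropy of $W$ by at most $\log q$. Truncating the depths, applying Lemma 7 and letting $r\to\infty$ gives

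$$H(W\mid\mathcal A)=(\delta(\alpha\Lambda)+o(1))\,n\log q .$$

Add $J=\lfloor\varepsilon n/k\rfloor$ annotated documents with uniform words of $L$ distinct letters. The same formula then holds with $\alpha\Lambda+\varepsilon z^L$ in place of $\alpha\Lambda$. For one new document with word $w$ and examples $(x_j,y_j)$, put

$$g_j=\frac{H(y_j\mid\mathcal A,w,x_1,y_1,\dots,x_{j-1},y_{j-1},x_j)}{\log q}.$$

The decrease in the entropy of $W$ equals the conditional entropy of the new outputs. By the chain rule, this is at most $J\sum_jg_j\log q$. Letting $\varepsilon\to0$ in (2) yields

$$\frac1k\sum_{j=1}^kg_j\ge1-\zeta^L-o(1).$$

Lemma 8 uses no demonstrations once $w$ is known. Together with Fano's inequality, it gives $g_1\le1-\zeta^L+o(1)$. By exchangeability, $g_j$ is nonincreasing. Since $m\le k/2$, the average above is at most $(g_1+g_{m+1})/2$. Hence

$$g_{m+1}\ge1-\zeta^L-o(1).\tag{15}$$

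This bounds the normalized cross-entropy of every predictor, even one given all the words. By Fano's inequality, every such predictor has accuracy at most $\zeta^L+o(1)$.

**Conclusion.** A word from the grammar has length $L$ and distinct letters with probability $\lambda_L-o(1)$. The converse bounds hold separately for each $L$ in the support of $\lambda$. By (14), $M$ attains their $\lambda$-weighted sums. By Fatou's lemma, applied to the nonnegative error probabilities and normalized losses, $M$ attains each of them. ∎

## E Proof of Theorem 2

**(a)** The function $V(\alpha)=\max_z[\alpha\Lambda(z)-G(z)]$ is convex. Its left and right derivatives are the values of $\Lambda$ at the smallest and largest maximizers. Since $\Lambda$ is strictly increasing, $\zeta$ is nondecreasing and jumps exactly at the nonregular points. These are countable.

The derivative of the objective in $z$ is $\Lambda'(z)(\alpha-\psi(z))$. The function $\psi$ is continuous and positive on $(0,1)$, with $\psi(0)=0$ and $\psi(1^-)=\infty$. So every maximizer is interior and solves $\psi(z)=\alpha$.

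If $\psi$ is strictly increasing, this solution is unique and there is no jump. Conversely, suppose there is no jump. Then $\zeta$ is continuous and $\psi(\zeta(\alpha))=\alpha$. Thus $\zeta$ is an increasing bijection from $(0,\infty)$ to $(0,1)$, and its inverse $\psi$ is strictly increasing.

**(b)** Here $\Lambda'(z)=(1-p)/(1-pz)^2$. With $u=-\log(1-z)$,

$$\psi=\frac{u\,(1-p+pe^{-u})^2}{1-p}.$$

The derivative in $u$ has the sign of $1-p-p(2u-1)e^{-u}$. The function $(2u-1)e^{-u}$ has its unique maximum $2e^{-3/2}$ at $u=3/2$. So $\psi$ is strictly increasing exactly when $p/(1-p)\le e^{3/2}/2$. The mean depth is $1+p/(1-p)$.

**(c)** Along the sequence, $\Lambda\to0$ uniformly on $[0,z_1]$ for every $z_1<1$. The function $G$ increases from $G(0)=0$ to $G(1)=1$.

If $\alpha<1$, choose $z_1$ with $G(z_1)>\alpha$. The objective is negative on $[z_1,1]$, and eventually negative on $[\eta,z_1]$ for each $\eta>0$. It vanishes at $0$, so the maximizers tend to $0$.

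If $\alpha>1$, the objective equals $\alpha-1>0$ at $z=1$, and is at most $o(1)$ on each $[0,z_1]$. So the maximizers tend to $1$.

**(d)** The convex function

$$\alpha\mapsto\delta(\alpha\Lambda)=\max_z\big[1-G(z)-\alpha(1-\Lambda(z))\big]$$

equals $1$ at $\alpha=0$ and tends to $0$ as $\alpha\to\infty$. At regular $\alpha$ its derivative is $-(1-\Lambda(\zeta(\alpha)))$. Integrating gives the claim. ∎
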